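# A separation between autonomous and non-autonomous memoryless protocols for finite-time leader-follower consensus on switching networks

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks whether time-varying gains are ever necessary for finite-time leader-follower consensus. The agents are double integrators, and the leader's input and the disturbances are unknown but bounded. All followers use the same memoryless feedback of relative states, which may be discontinuous and is not retuned to the network. The graph may switch with no prescribed dwell time, but it is rooted at the leader at every instant.

First, we prove that no autonomous protocol of this class achieves finite-time consensus on all such networks, even on a fixed small ball of initial errors. If the protocol is finite-time stable for one follower, then it has a nonconvergent periodic solution on a periodic sequence of trees of depth at most two, with the leader at rest and no disturbance. The same holds for higher-order integrators under odd feedback.

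Then, we show that with a common clock and exact measurements, a bounded relay with time-varying coefficients succeeds on all these networks from all initial states. For bounded initial errors it meets a user-defined deadline with an amplitude independent of the network. For double integrators that start with the leader's velocity, a variant converges exactly at the deadline with the least possible amplitude.

## 1. Introduction

In the leader-follower consensus problem, the agents of a Multi-Agent System (MAS) must track a leader that only some of them can measure. Under time constraints, one wants exact tracking after a finite time, with an Upper Bound of the Settling Time (*UBST*) chosen by the user. Ideally, the protocol keeps working when agents are added or links change.

For first-order agents, memoryless autonomous protocols are enough for finite-time convergence. Sign-based protocols were introduced in [2]. They reject bounded disturbances and tolerate directed and switching graphs [3, 4]; see also [5].

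For second-order agents, finite-time and fixed-time protocols based on relative measurements are available on fixed undirected graphs [6, 7]. Other designs require the inputs of the neighbors [8], or a distributed observer of the leader [1, 9]. A second line of work lets the protocol depend on time, through gains that diverge at the deadline [10], accumulating sampling instants [11], or time base generators [12].

Trujillo et al. [1] compare the two approaches for perturbed double integrators. They design an autonomous observer and controller, and then redesign both with bounded time-varying gains to reduce the slack between the *UBST* and the true settling time. Their observer gains depend on the size and spectrum of the network, and they leave link faults, directed graphs and higher orders as future work. In [1], time dependence only improves an estimate. This raises the question of whether a non-autonomous protocol can solve a consensus problem that no autonomous protocol with the same measurements can solve.

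The known limitations do not settle this question. Those in [13, 14] concern the noise sensitivity and the gains of a single loop. The closest result is due to Tegling, Bamieh and Sandberg [15], who prove that linear relative feedback with fixed gains loses stability on growing families of fixed graphs. Their argument is spectral, and their conclusion does not extend to all nonlinear protocols: a relay is locally exponentially stable on every rooted network (Corollary 2).

We answer the question for memoryless relative protocols that are not retuned to the network, under bounded unknown inputs and on switching networks that are rooted at every instant. The contributions are the following.

1. No autonomous protocol achieves finite-time consensus on all these networks (Theorem 2 and Corollary 1). No continuity, homogeneity or gain bound is assumed.
2. If one follower converges faster than every exponential, and its solutions do not escape in finite time, then stability cannot be uniform over the networks, even the undirected ones (Theorem 1). Every exponential rate, in contrast, is attainable locally and uniformly (Corollary 2).
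3. Given a common clock, a bounded non-autonomous relay achieves finite-time consensus on all these networks (Theorem 3). Its amplitude for a given deadline is within a constant factor of what a single follower needs. For double integrators that start with the leader's velocity, the factor can be made one and the slack zero (Theorem 4).

The negative results hold for every such protocol at order two, and for odd protocols at higher orders. They use networks whose size and switching rate depend on the protocol. To our knowledge, they give the first separation between autonomous and non-autonomous finite-time consensus protocols.

Section 2 collects the tools and Section 3 defines the class of protocols. Sections 4 and 5 treat autonomous and non-autonomous protocols, respectively. Section 6 gives two examples in closed form, and Section 7 concludes.

## 2. Preliminaries

We write $|\cdot|$ for the Euclidean norm and $B(X,r)$ for the closed ball. For a family of vectors $E=(E_i)$, let $\|E\|=\max_i|E_i|$. The map $\operatorname{Sign}$ is the sign function with $\operatorname{Sign}(0)=[-1,1]$.

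### 2.1 Graph theory

**Definition 1.** A *network* consists of a leader $0$, followers $1,\dots,N$, and sets $\mathcal N_i(t)\subset\{0,\dots,N\}\setminus\{i\}$ of the agents that follower $i$ measures. These sets are piecewise constant, with finitely many changes in each bounded interval.

The network is *rooted* if, at every $t$, each follower $i$ has a path $i=i_0,\dots,i_k=0$ with $i_{l+1}\in\mathcal N_{i_l}(t)$. It is *undirected* if the links between followers are symmetric.

The following maximum principle is the usual argument for first-order sign protocols; compare [3, 4].

**Lemma 1.** *On a rooted network, let $s_0=0$ and let $s_1,\dots,s_N$ be locally absolutely continuous, with*

$$\dot s_i\in-g(t)\operatorname{Sign}\Big(\sum_{j\in\mathcal N_i(t)}(s_i-s_j)\Big)+q_i(t)$$

*almost everywhere. Then $m=\max_i|s_i|$ satisfies $\dot m\le-g+\max_i|q_i|$ at almost every $t$ with $m(t)>0$.*

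*Proof.* Take $t$ with $m(t)>0$ at which $m$ and all $s_i$ are differentiable and the inclusions hold. After changing all signs if necessary, the set $I=\{i:s_i(t)=m(t)\}$ is nonempty. It does not contain the leader, so some $i\in I$ measures an agent outside $I$. For this $i$ the sum is positive, and $\dot s_i=-g+q_i$. The function $m-s_i\ge0$ vanishes at $t$, hence $\dot m(t)=\dot s_i(t)$. ∎

### 2.2 On differential inclusions and finite-time stability

A set-valued map is *regular* if it is locally bounded, has a closed graph, and has nonempty convex values. Such a map is upper semicontinuous. We use three facts about a regular map $G$ [16, Chapters 1 and 2].

- **Existence.** The inclusion $\dot X\in G(t,X)$ has solutions through every point, forward and backward in time. They can be continued as long as they remain bounded.
- **Approximate selection.** On a compact set $K$, there are Lipschitz functions with values in the convex hull of $G(K)$ whose graphs lie in any given neighborhood of the graph of $G$.
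- **Convergence.** Suppose that $Z_k\to Z$ almost everywhere, $u_k\to u$ weakly in $L^1$, and the distance from $(Z_k(t),u_k(t))$ to the graph of $G$ tends to zero almost everywhere. Then $u(t)\in G(Z(t))$ almost everywhere.

**Definition 2.** Let the origin of $\dot Z\in G(Z)$ be Lyapunov stable. It is *finite-time stable* if every solution from some neighborhood of the origin vanishes after a finite time, and *globally* so if this holds for all solutions. It is *hyperexponentially stable* if every solution from some neighborhood satisfies $e^{\lambda t}|Z(t)|\to0$ for all $\lambda>0$.

Fixed-time stability [17] implies finite-time stability, which implies hyperexponential stability.

Throughout, $(A,b)$ is the chain of $n$ integrators: $AZ=(z_2,\dots,z_n,0)^T$ and $b=(0,\dots,0,1)^T$.

**Lemma 2.** *For each $a>0$ there is a $C^1$, positive definite, radially unbounded function $V$ such that*

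$$\nabla V(\xi)^TA\xi+a\,|\nabla V(\xi)^Tb|>0\qquad\text{for all }\xi\ne0.\tag{1}$$

*Proof.* The pair $(-A,-b)$ becomes $(A,b)$ after changing the signs of alternate coordinates. By Teel's theorem [18], a Lipschitz feedback $k$ with $|k|\le a$ makes $\dot\xi=-A\xi-bk(\xi)$ globally asymptotically stable. Kurzweil's converse theorem [19] gives a smooth, positive definite, radially unbounded $V$ with $\nabla V^T(-A\xi-bk(\xi))<0$ for $\xi\neq0$. This implies (1). ∎

## 3. Problem statement

The agents have states $X_i=(x_i,\dot x_i,\dots,x_i^{(n-1)})^T$ and dynamics

$$\dot X_0=AX_0+bu_0,\qquad \dot X_i=AX_i+b(u_i+\Delta_i),\quad i=1,\dots,N.$$

For $n=2$ this is the model of [1], and we write $v_i=\dot x_i$. The inputs $u_0$ and $\Delta_i$ are *admissible* if they are measurable, with $|u_0|\le u_0^{\max}$ and $|\Delta_i|\le\delta$. We assume that

$$D:=u_0^{\max}+\delta>0.$$

The errors $E_i=X_i-X_0$ and $e_i=x_i-x_0$ satisfy $e_i^{(n)}=u_i+w_i$, where $w_i=\Delta_i-u_0\in[-D,D]$.

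**Definition 3.** A *protocol* is a family of regular maps $F_d(t,Z_1,\dots,Z_d)\subset\mathbb R$, one for each $d\ge1$. A follower whose current neighbors are $j_1<\dots<j_d$ applies

$$u_i\in F_d(t,X_i-X_{j_1},\dots,X_i-X_{j_d}).$$

The protocol is *autonomous* if the maps do not depend on $t$. We write $F=F_1$.

Thus a protocol is memoryless, uses relative states only, and does not know $N$. A discontinuous law is represented by its Filippov or Krasovskii regularization. For an autonomous protocol, the errors of a single follower that measures the leader, over all admissible inputs, are exactly the solutions of

$$\dot Z\in AZ+b\big(F(Z)+[-D,D]\big).\tag{2}$$

**Definition 4.** A protocol achieves *universal finite-time consensus with radius* $R\in(0,\infty]$ if the following hold on every rooted network.

- The state $E=0$ is Lyapunov stable from $t=0$, uniformly over the admissible inputs.
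- For all admissible inputs, every solution with $\|E(0)\|<R$ vanishes after a finite time.

The settling time may depend on the network and on the solution, so this is much weaker than a user-defined *UBST*.

For $n=1$ and $U>D$, Lemma 1 shows that the autonomous protocol $u_i\in-U\operatorname{Sign}\sum_{j\in\mathcal N_i}(x_i-x_j)$ has this property with $R=\infty$. The problem is to decide what happens for $n\ge2$.

## 4. Impossibility of universal finite-time consensus using autonomous protocols

The results of this section rest on a property of the one-neighbor law.

**Assumption 1.** The origin of (2) is hyperexponentially stable. Moreover, either $n=2$, or $n\ge3$ and $F(-Z)=-F(Z)$ for all $Z$.

For $n=2$, the mechanism is as follows. To converge faster than every exponential, a follower must sometimes accelerate when it is almost level with its neighbor and already faster. A group of followers can therefore gain speed by taking turns at measuring one another.

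### 4.1 Relative states that are amplified

Write $Z=(Z',z_n)$ with $Z'\in\mathbb R^{n-1}$.

**Lemma 3.** *Let $F$ satisfy Assumption 1, and let $a\in(0,D)$ and $\Lambda,\varepsilon>0$. Then there are points $Z^+$ and $Z^-$ such that*

$$|Z^\pm|<\varepsilon,\qquad \pm z_n^\pm>\Lambda|(Z^\pm)'|,\qquad \pm u>a\ \text{ for all }u\in F(Z^\pm).$$

*Proof.* The map $Z\mapsto-F(-Z)$ also satisfies Assumption 1, so it suffices to find $Z^+$. We may assume $\Lambda\varepsilon<D-a$. Suppose, for a contradiction, that $\min F(Z)\le a$ on the open set

$$O=\{Z:|Z|<\varepsilon,\ z_n>\Lambda|Z'|\}.$$

Define $G(Z)=(F(Z)-D)\cap(-\infty,a-D]$ on $O$. If $n\ge3$, also define $G(Z)=-G(-Z)$ on $-O$. Elsewhere let $G(Z)=F(Z)+[-D,D]$.

Since $O$ and $-O$ are open and disjoint, $G$ is regular. Every solution of $\dot Z\in AZ+bG(Z)$ solves (2), where oddness is used if $n\ge3$. Take such a solution from $Z(0)=(-r,0,\dots,0)$. For small $r>0$, it stays in $\{|Z|<\varepsilon\}$ and decays faster than every exponential.

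The function $g=z_n-\Lambda|Z'|$ is initially negative. Since $|\dot Z'|\le|Z|$, almost everywhere on $\{g>0\}$ we have

$$\dot g\le a-D+\Lambda|Z|<0.$$

Hence $z_n\le\Lambda|Z'|$ for all $t\geq0$.

If $n=2$, this gives $\dot z_1\le-\Lambda z_1$ while $z_1<0$. Therefore $z_1(t)\le-re^{-\Lambda t}$ for all $t$.

If $n\ge3$, the same argument on $-O$ gives $|z_n|\le\Lambda|Z'|$. Then $|\dot Z'|\le(1+\Lambda)|Z'|$, and $|Z'(t)|\ge re^{-(1+\Lambda)t}$.

Both conclusions contradict hyperexponential decay. ∎

The next lemma shows that a follower can be driven up the level sets of $V$ by measuring an agent on a lower level. It allows time dependence in order to cover bounded time-varying gains.

**Lemma 4.** *Let $F$ be regular on $[0,T]\times\mathbb R^n$, and let each $F(t,\cdot)$ satisfy Assumption 1. Let $0\le a_0<D$, and take $V$ from Lemma 2 with $a=(D-a_0)/2$. Let $\Omega=\{V\le\bar V\}$ with $\bar V>0$, and let $K\subset\Omega\setminus\{0\}$ be compact.*

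*Then there are $\eta\in(0,1]$, $\gamma>0$ and a finite set $S$, with $B(y_*,\eta)\subset\Omega$ for all $y_*\in S$, that have the following property. For each $(t_*,\xi_*)\in[0,T]\times K$ there is $y_*\in S$ such that*

$$\nabla V(\xi)^T\big(A\xi+b(u-p)\big)\ge\gamma\tag{3}$$

*whenever $t\in[0,T]$, $|t-t_*|\le\eta$, $\xi\in B(\xi_*,\eta)$, $y\in B(y_*,\eta)$, $u\in F(t,\xi-y)$ and $|p|\le a_0$.*

*Proof.* Fix $(t_*,\xi_*)$ and put $\sigma=\nabla V(\xi_*)^Tb$. We first find $Z$ such that $V(\xi_*-Z)<V(\xi_*)$ and the left side of (3) is positive at $\xi_*$ for all $u\in F(t_*,Z)$ and $|p|\le a_0$.

If $\sigma>0$, take $Z=Z^+$ from Lemma 3 with the threshold $a+a_0<D$. Then $u-p>a$, so positivity follows from (1). For large $\Lambda$ we have $\nabla V(\xi_*)^TZ\ge\sigma|Z|/2$. Hence $V(\xi_*-Z)<V(\xi_*)$ for small $\varepsilon$.

If $\sigma<0$, use $Z^-$ in the same way.

If $\sigma=0$, then (1) gives positivity for every $u$, and also $\nabla V(\xi_*)\ne0$. Let $Z$ be a small positive multiple of $\nabla V(\xi_*)$.

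In each case, $y_*=\xi_*-Z$ is interior to $\Omega$. By upper semicontinuity, there are $\eta_*,\gamma_*>0$ such that $B(y_*,2\eta_*)\subset\Omega$ and (3) holds with $2\eta_*$ and $\gamma_*$ in place of $\eta$ and $\gamma$. Cover $[0,T]\times K$ by finitely many of the $\eta_*$-neighborhoods of the points $(t_*,\xi_*)$. Let $S$ consist of the corresponding $y_*$, and take the smallest constants. ∎

### 4.2 Tracking a fictitious leader on undirected networks

**Theorem 1.** *Consider a protocol and a time $T>0$ such that $F(t,\cdot)$ satisfies Assumption 1 for each $t\in[0,T]$. Suppose that no solution of $\dot Z\in AZ+bF(t,Z)$ escapes to infinity forward in time within $[0,T]$. Let $P$ be any solution of $\dot P=AP+bp(t)$ on $[0,T]$, with $p$ measurable and $\sup|p|<D$.*

*Then, for every $\varepsilon>0$, there are a rooted undirected network and a solution with $X_0\equiv0$ and $\Delta_i\equiv0$ such that*

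$$|X_i(0)-P(0)|<\varepsilon\ \text{ for all followers } i,\qquad |X_1(t)-P(t)|<\varepsilon\ \text{ for all }t\in[0,T].$$

*At each time, every connected component of the graph of followers has at most two vertices.*

*Proof.* Let $a_0=\sup|p|$ and take $V$ as in Lemma 4. Choose $\bar V$ so that $\Omega\subset\{|\xi|<\varepsilon\}$, and apply that lemma with $K=\{\bar V/2\le V\le\bar V\}$. Reduce $\eta$ so that $B(\xi,\eta)\subset\Omega$ whenever $V(\xi)\le\bar V/2$. Call $X_i-P$ the *offset* of follower $i$.

A *pair* consists of a *runner* and a *helper* that measure each other, with the helper also measuring the leader. Their offsets $\xi$ and $y$ satisfy

$$\dot\xi\in A\xi+b\big(F_1(t,\xi-y)-p\big),\qquad \dot y\in Ay+b\big(F_2(t,y+P,y-\xi)-p\big).$$

Let $M$ bound both right-hand sides when the offsets are within distance $1$ of $\Omega$. Divide $[0,T]$ into $k$ slots of length $h$, with $h\le\eta$ and $Mh<\eta$.

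*One slot.* We claim that for each slot and each $\xi_*\in\Omega$, the pair has a solution whose offsets stay in $\Omega$ and whose runner ends at $\xi_*$.

Let $t_*$ be the end of the slot. If $\xi_*\in K$, take $y_*$ from Lemma 4. Otherwise take $y_*=\xi_*$. Solve backward in time from $(\xi_*,y_*)$. Since $Mh<\eta$, the solution exists on the whole slot, and each offset stays within $\eta$ of its final value.

The helper therefore stays in $\Omega$, and so does the runner if $\xi_*\notin K$. If $\xi_*\in K$, then $V(\xi(t))$ increases on the slot by (3), so $V(\xi(t))\le V(\xi_*)\le\bar V$. This proves the claim.

*Induction.* We show that for each $j\le k$ and $\xi_*\in\Omega$, there is a solution on $[0,jh]$ with $2^j$ followers such that all initial offsets lie in $\Omega$, and one follower keeps its offset in $\Omega$ and ends at $\xi_*$.

For $j=0$ this is trivial. For $j+1$, take the pair solution on $[jh,(j+1)h]$ whose runner ends at $\xi_*$. Both of its initial offsets lie in $\Omega$. Apply the induction hypothesis to each, and run the two resulting networks side by side on $[0,jh]$. In the last slot, link their two distinguished followers as a pair, and let all other followers measure only the leader. Their solutions exist because there is no escape.

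Every graph used is rooted and consists of pairs and single followers. Taking $j=k$ and relabeling completes the proof. ∎

**Remark 1.** Take $P(0)=0$ and a constant $p$ close to $D$. Arbitrarily small initial errors then produce a position error close to $DT^n/n!$ at time $T$. Hence neither a stability estimate nor a *UBST* can be independent of the network. Poor connectivity is not the cause, because the grounded Laplacian of each graph has smallest eigenvalue at least $(3-\sqrt5)/2$.

**Remark 2.** Theorem 1 covers the fixed-time controller $\upsilon$ of [1, Theorem 4] if it is applied directly to relative states, without the observer. It also covers the redesign

$$\varrho^2\upsilon(x,v/\varrho)+(\dot\varrho/\varrho)v$$

of [1, Theorem 5], used in the same way, for any positive $\varrho\in C^1[0,T]$. Indeed, at a frozen time the first term is a rescaling of $\upsilon$ that rejects perturbations up to $\varrho^2D$, and the second term vanishes at the origin. So Assumption 1 holds with $D$ replaced by $\frac12D\min\varrho^2$. There is no escape, since the unperturbed loop is a reparametrization of the autonomous one.

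### 4.3 A finite network that never converges

The construction above discards its helpers, so its size grows with $T$. Under finite-time stability the helpers return exactly to the leader, and on a directed network they can be reused. This gives the main result.

**Theorem 2.** *Consider an autonomous protocol for which the origin of (2) is finite-time stable. Suppose that $n=2$, or that $n\ge3$ and $F$ is odd.*

*For every $R>0$ there are $r>0$, a periodic rooted network, and a periodic solution with $X_0\equiv0$ and $\Delta_i\equiv0$, such that*

$$r\le\|E(t)\|<R\qquad\text{for all }t.$$

*At each time, every follower measures exactly one agent, which is either the leader or a follower that measures the leader.*

*If the origin of (2) is globally finite-time stable, then one may instead prescribe any $r>0$ and omit the upper bound.*

*Proof.* Take $V$ from Lemma 2 with $a=D/2$. Choose $\Omega=\{V\le\bar V\}$ so small that all solutions of

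$$\dot Y\in AY+bF(Y)\tag{4}$$

from $\Omega$ stay in $\{|Y|<R\}$ and vanish in finite time. Pick $y_0\in\Omega\setminus\{0\}$ and put $r=|y_0|/2$. In the global case, pick $|y_0|=2r$ and choose $\Omega$ large enough to contain $y_0$. Stability implies $0\in F(0)$.

*Step 1: beacons.* By Lemma 3 and upper semicontinuity, there are $Z^\pm$ with $-Z^\pm\in\Omega$, and $\rho>0$ with $B(0,\rho)\subset\Omega$, such that $\pm F>D/2$ on $B(Z^\pm,\rho)$. Lemma 6 in the Appendix provides a time $T_L$ and a radius $r_0$.

Apply Lemma 4 with $a_0=0$ and $K=\{\xi\in\Omega:|\xi|\ge r_0\}$ to obtain $\eta$, $\gamma$ and $S$. The time variable plays no role here. Put

$$S'=S\cup\{-Z^+,-Z^-,y_0\}.$$

For each $y\in S'$, fix a solution $Y_y$ of (4) with $Y_y(0)=y$. Let $M$ bound $|AX+bu|$ for $X$ within distance $1$ of $\Omega$, $Y\in\Omega$ and $u\in F(X-Y)$. Choose $h>0$ such that $Mh<\eta$ and

$$|Y_y(t)-y|\le\min\{\eta,\rho/2,r\}\qquad\text{for }t\in[0,h],\ y\in S'.$$

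The *beacon* at $y$ is the $h$-periodic signal $\hat Y_y(t)=Y_y(t\bmod h)$. For now, we treat the beacons as signals that a follower may measure.

*Step 2: excursions.* For each $y\in S'$ we construct a compactly supported trajectory $W_y:\mathbb R\to\mathbb R^n$ of a follower that measures, at each time, either the leader or one beacon. For $t\ge0$ it measures the leader, and $W_y=Y_y$.

For $t<0$, proceed backward from $W_y(0)=y$. If $\xi_*=W_y(-jh)$ lies in $K$, take $y_*\in S$ from Lemma 4 and solve

$$\dot W_y\in AW_y+bF\big(W_y-\hat Y_{y_*}(t)\big)$$

backward on $[-(j+1)h,-jh]$. The solution stays in $B(\xi_*,\eta)$. By (3), it stays in $\Omega$, and

$$V\big(W_y(-(j+1)h)\big)\le V\big(W_y(-jh)\big)-\gamma h.$$

After finitely many steps, therefore, $|W_y(-jh)|<r_0$.

By Lemma 6, this state is reached from the origin during $[-jh-T_L,-jh]$, within $B(0,\rho/2)$, by switching at most $n$ times between the beacons at $-Z^+$ and $-Z^-$. Before that interval, the follower measures the leader and rests at the origin.

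*Step 3: the excursions supply the beacons.* Choose an integer $J$ such that every $W_y$ vanishes outside $(-Jh,Jh)$. Let $\tilde W_y$ be the $2Jh$-periodic extension of its restriction to $[-Jh,Jh]$. Take $N=2J|S'|$ followers, with states

$$X_{y,j}(t)=\tilde W_y(t-jh),\qquad y\in S',\quad j=0,\dots,2J-1.$$

The beacons are $h$-periodic, so the shifted excursions still satisfy their inclusions.

During each slot $[mh,(m+1)h)$, follower $(y,\,m\bmod 2J)$ measures the leader and has state

$$Y_y(t-mh)=\hat Y_y(t).$$

Whenever an excursion calls for the beacon at $y$, let it measure this follower instead. The result is a periodic network of the stated form, together with a periodic solution of its closed loop.

Every state lies in $\Omega$ or on some $Y_y$, which gives the upper bound. At each time some follower is within distance $r$ of $y_0$, which gives the lower bound. ∎

**Corollary 1.** *For $n=2$, no autonomous protocol achieves universal finite-time consensus with any radius $R>0$. For $n\ge3$, no autonomous protocol with odd $F$ does.*

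*Proof.* On the network with one follower, Definition 4 implies that the origin of (2) is finite-time stable. Theorem 2 then gives a rooted network and a solution with $\|E(0)\|<R$ that does not converge. ∎

## 5. Universal finite-time consensus using non-autonomous protocols

The protocols below combine known devices: a relay on a linear combination of relative states [20], a sliding variable that involves the time to go [21], scaling by the time to go [10], and time base generators [12]. What is shown here is that the required amplitude does not depend on the network.

### 5.1 A relay with a linear switching surface

**Lemma 5.** *Let $\bar A\in\mathbb R^{n\times n}$, $c^Tb=1$ and $\lambda>0$. Suppose that all eigenvalues of $A_0=(I-bc^T)\bar A$ on $\ker c^T$ have real part less than $-\lambda$. Then there is $C=C(\bar A,c,\lambda)\ge1$ with the following property. For every $U>D$ and every rooted network, each solution of*

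$$\dot\zeta_i\in\bar A\zeta_i+b\Big(-U\operatorname{Sign}\sum_{j\in\mathcal N_i(t)}c^T(\zeta_i-\zeta_j)+[-D,D]\Big),\qquad\zeta_0=0,$$

*with $C\|\zeta(0)\|\le U-D$ satisfies $\|\zeta(t)\|\le Ce^{-\lambda t}\|\zeta(0)\|$.*

*Proof.* Put $\mu=U-D$, $s_i=c^T\zeta_i$ and $m=\max_i|s_i|$. Let $[0,t^*)$ be the maximal interval on which $\max_i|c^T\bar A\zeta_i|<\mu/2$. It is nonempty if $C\ge4|\bar A^Tc|$. On this interval, Lemma 1 gives

$$m(t)\le\max\{m(0)-\mu t/2,\,0\}.$$

If $C\ge2|c|$, then $m(t)\le|c|\,\|\zeta(0)\|$, and $m(t)=0$ for $t\ge1$.

The vector $y_i=\zeta_i-bs_i$ lies in $\ker c^T$ and satisfies $\dot y_i=A_0y_i+A_0bs_i$. Variation of constants gives

$$\|\zeta(t)\|\le C_1e^{-\lambda t}\|\zeta(0)\|\qquad\text{on }[0,t^*),$$

where $C_1\ge1$ depends only on $\bar A$, $c$ and $\lambda$. Take $C=\max\{C_1,\,2|c|,\,4C_1|\bar A^Tc|\}$. Then $|c^T\bar A\zeta_i|\le\mu/4$ on $[0,t^*)$, so $t^*=\infty$. ∎

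**Corollary 2.** *For all $\lambda>0$ and $U>D$, there are an autonomous protocol bounded by $U$ and constants $C,R>0$ such that, on every rooted network and for all admissible inputs, $\|E(0)\|\le R$ implies $\|E(t)\|\le Ce^{-\lambda t}\|E(0)\|$.*

*Proof.* Apply Lemma 5 with $\bar A=A$ and $\sum_kc_ks^{k-1}=(s+2\lambda)^{n-1}$. ∎

Thus hyperexponential decay in Theorem 1 cannot be replaced by any fixed exponential rate.

### 5.2 A deadline independent of the network

Fix deadlines $0=t_0<t_1<\cdots$ tending to infinity, and let $\tau(t)=t_{l+1}-t$ on $[t_l,t_{l+1})$. Consider the protocol

$$u_i\in-U\operatorname{Sign}\sum_{j\in\mathcal N_i(t)}\sum_{k=1}^nc_k\,\tau(t)^{k-1}\big(x_i^{(k-1)}-x_j^{(k-1)}\big),\qquad c_k=\binom{n-1}{k-1}\frac{(2n-k)!}{n!}.\tag{5}$$

At isolated instants where the coefficients of a relay jump, we allow any value in $[-U,U]$, which makes the maps regular. For $n=2$, (5) reads

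$$u_i\in-U\operatorname{Sign}\sum_{j\in\mathcal N_i(t)}\big[3(x_i-x_j)+\tau(t)(v_i-v_j)\big].$$

No coefficient is singular at a deadline. Define the scaled error

$$\Theta(t)=\max_{i,k}\frac{|e_i^{(k-1)}(t)|}{\tau(t)^{\,n-k+1}}.$$

**Theorem 3.** *For each $n\geq2$ there is $C_n\ge1$ such that the following hold for every $U>D$.*

1. *Under (5), on every rooted network and for all admissible inputs, $C_n\Theta(t_l)\le U-D$ implies $E(t)=0$ for all $t\ge t_{l+1}$.*
2. *If $t_{l+1}=(1+\kappa)t_l$ for $l\ge1$, where $\kappa=2C_n(U+D)/(U-D)$, then (5) achieves universal finite-time consensus with $R=\infty$. The settling time is bounded in terms of $\|E(0)\|$, independently of the network.*
3. *If any protocol bounded by $U$ brings a single follower from a given initial state to $E(t_1)=0$ for all admissible inputs, then $\Theta(0)\le U-D$.*

*Proof.* For the first statement, on $[t_l,t_{l+1})$ define

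$$\theta=\ln\frac{\tau(t_l)}{\tau(t)},\qquad\zeta_{i,k}=\frac{e_i^{(k-1)}}{\tau^{n-k+1}}.$$

Since $d/d\theta=\tau\,d/dt$, we obtain

$$\frac{d\zeta_i}{d\theta}=\bar A\zeta_i+b(u_i+w_i),\qquad\bar A=A+\operatorname{diag}(n,n-1,\dots,1).$$

The argument of Sign in (5) is $\tau^n\sum_jc^T(\zeta_i-\zeta_j)$, and $c^Tb=c_n=1$. For any function $e$ with scaled variables $\zeta$, Leibniz's rule gives

$$\frac{d^{n-1}}{dt^{n-1}}\big(\tau^{-n-1}e\big)=\tau^{-n}c^T\zeta.$$

A solution of $d\zeta/d\theta=A_0\zeta$ in $\ker c^T$ thus corresponds to a function $e$ equal to $\tau^{n+1}$ times a polynomial. It satisfies $\zeta=O(\tau)=O(e^{-\theta})$, so Lemma 5 applies with $\lambda=1/2$. With $C_n=\sqrt n\,C$, it yields

$$|e_i^{(k-1)}(t)|\le C_n\Theta(t_l)\,\tau(t)^{n-k+1}\qquad\text{on }[t_l,t_{l+1}).\tag{6}$$

Hence $E(t_{l+1})=0$. Applying (6) on the later intervals shows that $E$ remains zero.

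For the second statement, stability follows from (6) with $l=0$. Since $|e_i^{(n)}|\le U+D$, Taylor's formula gives

$$|e_i^{(k-1)}(t)|\le2(U+D)\,t^{n-k+1}$$

for all $t$ beyond a threshold that depends only on $\|E(0)\|$, $n$, $U$ and $D$. At the first $t_l>0$ beyond it, $\tau(t_l)=\kappa t_l$ and $\kappa\ge1$. Therefore

$$\Theta(t_l)\le2(U+D)/\kappa=(U-D)/C_n,$$

and the first statement applies.

For the third statement, take a solution of $\dot Z\in AZ+b(1-D/U)F(t,Z)$. It is an error trajectory for the admissible perturbation $w=-(D/U)u$, and it satisfies $|e^{(n)}|\le U-D$. Integrating backward from $E(t_1)=0$ gives $\Theta(0)\le U-D$. ∎

### 5.3 Zero slack with the least amplitude

For $n=2$ and a deadline $T>0$, let

$$\varphi(t)=\begin{cases}1-2t^2/T^2,&0\le t\le T/2,\\ 2(T-t)^2/T^2,&T/2\le t\le T.\end{cases}$$

For $t<T$, use

$$u_i\in-U\operatorname{Sign}\sum_{j\in\mathcal N_i(t)}\big[\varphi(t)(v_i-v_j)-\dot\varphi(t)(x_i-x_j)\big].\tag{7}$$

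For $t>T$, use the relay of Corollary 2.

**Theorem 4.** *Let $n=2$ and $R>0$. Suppose that $v_i(0)=v_0(0)$ and $|e_i(0)|\le R$ for all $i$. If*

$$U\ge D+4R/T^2,$$

*then on every rooted network and for all admissible inputs, every solution satisfies*

$$e_i(t)=\varphi(t)e_i(0)\ \text{ on }[0,T],\qquad E(t)=0\ \text{ for }t\ge T.$$

*In particular, each follower with $e_i(0)\ne0$ settles exactly at $T$. No protocol with an input bound smaller than $D+4R/T^2$ guarantees $E(T)=0$ for all these initial states and inputs, even with one follower.*

*Proof.* Let $s_i=\varphi\dot e_i-\dot\varphi e_i$ and $m=\max_i|s_i|$, so that $m(0)=0$. On $[0,T)$,

$$\frac{d}{dt}\frac{e_i}{\varphi}=\frac{s_i}{\varphi^2},\qquad\dot s_i=\varphi\Big(u_i+w_i-\ddot\varphi\,\frac{e_i}{\varphi}\Big).$$

With $I(t)=\int_0^tm/\varphi^2$, we have $|e_i/\varphi|\le R+I$. Since $|\ddot\varphi|=4/T^2$ almost everywhere, Lemma 1 gives

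$$\dot m\le\varphi\Big(-U+D+\frac4{T^2}(R+I)\Big)\le\frac{4I}{T^2}$$

almost everywhere on $\{m>0\}$. Also, $\dot m=0$ almost everywhere on $\{m=0\}$. Gronwall's inequality for $m+I$, on compact subintervals of $[0,T)$, gives $m\equiv0$.

Thus $e_i/\varphi$ is constant and $E(T)=0$. Corollary 2 keeps $E=0$ afterwards.

For the lower bound, consider a protocol bounded by $U'$, where we may assume $U'>D$. Take one follower with $e(0)=R$ and $\dot e(0)=0$. As in the proof of Theorem 3, some solution has $|\ddot e|\le U'-D$. If $E(T)=0$, then

$$|\dot e(t)|\le(U'-D)\min\{t,T-t\}.$$

Integration gives $R\le(U'-D)T^2/4$. ∎

## 6. Examples

Both examples have $n=2$ and are solved in closed form.

### 6.1 Divergence of nine followers under an autonomous protocol

The networks of Section 4 may be large, but a standard law already fails on a small one. Let

$$F(x,v)=-\operatorname{Sign}(v|v|+x).$$

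This law makes (2) globally finite-time stable for $D<1/2$ [22].

Take nine followers, a leader at rest at the origin, and no disturbance. Follower $j$ has phase $\theta_j=(t-j)\bmod9$. It measures the leader when $\theta_j\in[0,4)$. Otherwise it measures the follower whose phase is in $[0,1)$. Define

$$z(\theta)=\begin{cases}\frac59\theta(4-\theta),&0\le\theta\le4,\\[2pt] -\frac49(\theta-4)(9-\theta),&4\le\theta\le9,\end{cases}\qquad x_j(t)=1+3t+\frac{t^2}{18}+z(\theta_j).$$

The periodic extension of $z$ is $C^1$, with $|z'|\le20/9$. The acceleration $\ddot x_j$ is $-1$ in the first range of phases and $+1$ in the second.

In the first range, $x_j>0$ and $v_j>0$, so the protocol gives $-1$. In the second, let $\vartheta\in(0,1)$ be the phase of the measured follower. The relative position is at most $-5\vartheta/3$, and the relative velocity is at most $10\vartheta/9$. Since $(10\vartheta/9)^2<5\vartheta/3$, the protocol gives $+1$.

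The functions $x_j$ therefore solve the closed loop, and all errors grow quadratically. For any $h>0$, the functions $h^2x_j(t/h)$ solve it with dwell time $h$. Small $h$ gives divergence from arbitrarily small initial errors. Large $h$ gives divergence under arbitrarily slow switching, from larger initial errors.

### 6.2 A user-defined deadline under a non-autonomous protocol

In the scenario simulated in [1], the initial position errors are $(-9,-4,1,6,11)$ and all initial velocities vanish. The bounds are $u_0^{\max}=4$ and $\delta=1$, and the deadline is $T=2$.

Theorem 4 applies with $R=11$ and $D=5$, and gives $U=16$. With this amplitude, $e_i(t)=\varphi(t)e_i(0)$ on the graph of [1] and on every other rooted network, with no observer.

For comparison, with the parameters and initial estimates of [1], the autonomous controller of follower 3 exceeds $1700$ in magnitude at $t=0$. That controller is designed for unbounded initial errors, whereas (7) uses the bound $R$ and the equality of the initial velocities.

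## 7. Conclusions

For perturbed double integrators on rooted switching networks, memoryless relative feedback with network-independent gains can achieve finite-time consensus only if it depends on time. Autonomous protocols attain every exponential rate locally. However, each one that is finite-time stable for a single follower sustains an oscillation on some network of depth at most two. A common clock removes the obstruction, with an amplitude comparable to that needed by one follower.

An autonomous design that works on all these networks must therefore use some further resource, such as internal states, absolute measurements or knowledge of the network size. The protocols of [1] use internal states and the network size, and are not contradicted.

Several questions remain open. The negative results do not cover fixed graphs, a prescribed dwell time for general protocols, or non-odd laws of order three and above. The positive results assume exact measurements and synchronized clocks, and the effects of noise, delay and clock skew have not been analyzed.

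## Appendix

The next lemma steers a follower exactly, using only the choice between two neighbors. Its parametrization of the switching times comes from Pinkus's proof of the Hobby–Rice theorem [23].

**Lemma 6.** *Let $F$ be regular, with $F\subset[a,\bar u]$ on $B(Z^+,\rho)$ and $F\subset[-\bar u,-a]$ on $B(Z^-,\rho)$, where $a,\rho>0$. Then there are $T_L,r_0>0$ with the following property.*

*For all piecewise continuous $Y^\pm:[0,T_L]\to B(-Z^\pm,\rho/2)$ and all $|X_*|<r_0$, there are a sign function $\chi$ with at most $n$ switchings and a solution of*

$$\dot X\in AX+bF\big(X-Y^{\chi(t)}(t)\big),\qquad X(0)=0,\quad X(T_L)=X_*,$$

*that stays in $B(0,\rho/2)$.*

*Proof.* Choose $T_L$ so that, starting from the origin, every input bounded by $\bar u$ keeps $|X|<\rho/2$ on $[0,T_L]$. Then $X-Y^\pm\in B(Z^\pm,\rho)$, so the input has sign $\chi$ and magnitude at least $a$.

The map $\ell\mapsto q_\ell(t)=\ell^Te^{A(T_L-t)}b$ is an isomorphism from $\mathbb R^n$ onto the polynomials of degree less than $n$. Put

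$$r_0=a\min_{|\ell|=1}\int_0^{T_L}|q_\ell(t)|\,dt>0.$$

First suppose that $F$ is single-valued and Lipschitz on the two balls. Let $Q=\{y\in\mathbb R^n:\sum_k|y_k|\le1\}$. For $y\in Q$, divide $[0,T_L]$ into consecutive intervals of lengths

$$T_L|y_1|,\ \dots,\ T_L|y_n|,\ T_L\Big(1-\sum_k|y_k|\Big).$$

Let $\chi_y$ take the values $\operatorname{sign}y_1,\dots,\operatorname{sign}y_n,+1$ on them. The function $\chi_y$ depends continuously on $y$ in $L^1$. By Gronwall's inequality, so does the endpoint $\Phi(y)=X(T_L)$. Define also

$$\Phi_0(y)=\int_0^{T_L}e^{A(T_L-t)}b\,\chi_y(t)\,dt.$$

For $y\in\partial Q$, the function $\chi_y$ changes sign at most $n-1$ times. Hence some unit vector $\ell$ satisfies $q_\ell\chi_y\ge0$. It follows that

$$\ell^T\big(\Phi(y)-X_*\big)\ge r_0-|X_*|>0,\qquad\ell^T\Phi_0(y)>0.$$

The linear homotopy between $\Phi-X_*$ and $\Phi_0$ therefore has no zero on $\partial Q$. Since $\Phi_0$ is odd on $\partial Q$, its degree is odd by Borsuk's theorem [24, §4]. Thus $\Phi(y)=X_*$ for some $y\in Q$.

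In general, replace $F$ on each ball by a sequence of Lipschitz approximate selections. They obey the same bounds, so $T_L$ and $r_0$ are unchanged. We obtain parameters $y^k$, trajectories $X^k$ and inputs $u^k$ with $X^k(T_L)=X_*$.

Along a subsequence, $y^k\to y$, $u^k\to u$ weakly in $L^1$, and $X^k\to X$ uniformly, with $\dot X=AX+bu$. Moreover, $\chi_{y^k}\to\chi_y$ almost everywhere. The convergence property of Section 2.2 gives $u\in F(X-Y^{\chi_y})$ almost everywhere. ∎
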